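# Properties from Collisions: The Equivariances and Imitators of Bouncing Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing how a latent state evolves identifies it up to the equivariances of the mechanism, and up to imitation by other hypothesized mechanisms. Ahuja, Hartford and Bengio motivated this principle with balls bouncing in a box, but did not compute either ambiguity for that example. We compute both. Let the true mechanism advance a semi-dispersing billiard by one frame, and let the learner propose a billiard table of any shape. If all speeds are observed, every locally bi-Lipschitz solution is affine and separates positions from velocities. If the wall reflections generate a dense subgroup of the orthogonal group, every smooth solution is a similarity, even when all the data have the same energy. For two or more balls in a box, this identifies positions, velocities, radii and masses up to units, labels and the choice of axes. The one exception is that two identical balls can exchange individual coordinates. We use no noise, interventions or ergodicity. The conclusion fails for soft balls and for a round container.

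## 1 Introduction

A model can predict a video perfectly while its latent coordinates have little to do with the quantities that produced the video. Guarantees that exclude this usually draw on some variation in the data, such as independent noise, a changing environment or a control input (Khemakhem et al., 2020; Klindt et al., 2021; Zhang and Xie, 2024). A closed mechanical system that is merely watched offers none of these.

Ahuja et al. (2022) proposed relying on the law of motion itself. If the state evolves by a mechanism $m$, they show that a consistent encoder recovers it up to a bijection $a$ with $a\circ m=m'\circ a$, where $m'$ lies in the learner's hypothesis class. When $m'=m$, the map $a$ is an *equivariance*. Otherwise $m'$ is an *imitator*. They determine these maps for affine and additive mechanisms, but not for the environment that opens their paper. So we ask: **what are the equivariances and imitators of bouncing balls?**

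There is good reason to expect far too many. The environment has a single mechanism, which is deterministic and reversible and conserves energy. For a smooth flow with these properties, an encoder can advance each state by a time that depends arbitrarily on its energy. This gives an infinite-dimensional family of equivariances that entangle position with velocity.

We show that hard collisions remove this family, along with every other nonlinear ambiguity in the regularity classes we study. The learner only has to know that *some* point moves freely in *some* region and reflects elastically at its boundary. Section 2.1 proves affine identification when all speeds are observed, for a class of encoders that includes invertible piecewise linear networks. Section 2.2 proves identification up to a similarity from a single energy level. For systems known to be ergodic, one infinite video is then enough. Section 3 translates these results into statements about the balls, and Section 4 shows how identification fails without our hypotheses. Sections 5 and 6 discuss earlier work and what remains open.

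## 2 Collision based identification

**Data generation process.** Throughout, $d\ge2$ and smooth means $C^\infty$.

**Definition 1 (Table).** Let $\rho_1,\dots,\rho_k$ be smooth functions on $\mathbb R^d$ or on a flat $d$-torus, each with nonzero gradient on its zero set. A *table* $Q$ is a relatively compact connected component of $\{\rho_1>0,\dots,\rho_k>0\}$ with nonempty boundary. A boundary point is *regular* if only one $\rho_i$ vanishes there. We require the other boundary points to have zero $(d-1)$-dimensional measure.

At a regular point, let $n$ be the unit normal pointing into $Q$. Let $S=Dn$ be the shape operator, which is symmetric on the tangent space, and let $R=\mathrm{Id}-2nn^\top$. Write $\Gamma$ for the closed subgroup of $O(d)$ generated by all these reflections.

The latent space is
$$\mathcal Z=\{(q,v):q\in Q,\ |v|\in I\},$$
where $I$ is $[0,\infty)$, an open interval of positive speeds, or one positive speed. The flow $\phi_t$ moves $q$ with velocity $v$ and replaces $v$ by $Rv$ at the boundary. A *flight* is a maximal stretch without a collision. A collision is *clean* if it is transversal and occurs at a regular point.

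We use the following standard facts (Cornfeld et al., 1982, Chapter 6). At each positive speed, almost every trajectory is defined for all time, has flights of finite length, and has only clean collisions, finitely many in each bounded time interval. The flow preserves volume.

The mechanism is $m=\phi_1$. It is smooth on the open, full-measure set $\mathcal D$ of states with finitely many collisions during $[0,1]$, all clean and none at time $1$. The data are
$$x_t=g(z_t),\qquad z_{t+1}=m(z_t),\tag{1}$$
where $g:\mathcal Z\to\mathcal X$ is an unknown bijection.

The learner proposes any table $Q'$, a set of speeds $I'$, and a bijective decoder $\tilde g:\mathcal Z'\to\mathcal X$. Put $a=\tilde g^{-1}\circ g$. The observation identity $g\circ m\circ g^{-1}=\tilde g\circ m'\circ\tilde g^{-1}$ of Ahuja et al. then reads
$$a\circ m=m'\circ a\quad\text{almost everywhere.}\tag{2}$$
We call a solution an *imitation*, with equivariances as the case $m'=m$. For continuous $a$, equation (2) holds on the whole open set $\mathcal D\cap a^{-1}(\mathcal D')$. We place regularity conditions on $a$. For example, $a$ is a smooth diffeomorphism when both decoders are smooth embeddings.

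Our assumptions concern only the true table.

**Assumption 1.** The table is semi-dispersing: $S\ge0$ at every regular point.

**Assumption 2.** $\Gamma=O(d)$.

Assumption 1 allows flat walls, convex obstacles and corners. Eaton and Perlman (1977) proved that an infinite group generated by reflections and acting irreducibly on $\mathbb R^d$ is dense in $O(d)$. So Assumption 2 holds whenever $\Gamma$ is infinite and irreducible.

**Invariant vector fields.** A perturbation $(y,u)$ of $(q,v)$ evolves by
$$(y,u)\mapsto(y+tu,u)\ \text{ in flight},\qquad (y,u)\mapsto\big(Ry,R(u+Ky)\big)\ \text{ at a collision}.\tag{3}$$
Here $v$ is the incoming velocity and
$$\beta(y)=\frac{\langle y,n\rangle}{\langle v,n\rangle},\qquad \Pi y=y-\beta(y)v,\qquad K=2|\langle v,n\rangle|\,\Pi^\top S\,\Pi .$$
Appendix A.1 recalls the derivation. Note that $Kv=0$, and that $K\ge0$ under Assumption 1.

A function, vector field or one-form is *invariant* if $m$ preserves it almost everywhere. We use the following principle twice: a measurable function with $F\circ m\ge F$ is invariant. To see this, integrate $\arctan F$ against the finite invariant measure $e^{-|v|^2}\,d\mathrm{vol}$.

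**Lemma 1.** *Under Assumption 1, every measurable invariant vector field has the form $(w,0)$. Along almost every trajectory, the transported vector satisfies $Kw=0$ at each collision, where it is replaced by $Rw$. For a continuous field, this holds during $[0,1]$ for every initial state in $\mathcal D$.*

*Proof.* By (3), $\langle y,u\rangle$ gains $t|u|^2$ in flight and $\langle Ky,y\rangle$ at a collision. Evaluated on an invariant field, it is therefore a function with $F\circ m\ge F$. Hence all these gains vanish almost everywhere. For a continuous field they are continuous on $\mathcal D$. ∎

### 2.1 Identifying encoders when all speeds are observed

If $\Phi:Q\to Q'$ is a bijection with constant invertible derivative $L$, its *lift* is $(q,v)\mapsto(\Phi(q),Lv)$. We call $\Phi$ a *similarity* if $L^\top L$ is scalar.

**Theorem 2.1.** *Let $Q$ and $Q'$ be tables in $\mathbb R^d$, let $Q$ satisfy Assumption 1, and let $I=I'=[0,\infty)$. A locally bi-Lipschitz homeomorphism $a:\mathcal Z\to\mathcal Z'$ is an imitation if and only if*
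$$a(q,v)=(Lq+b,\ Lv),$$
*where $Q'=LQ+b$ and $L^\top L$ commutes with $\Gamma$. If $\Gamma$ is irreducible, the imitations are exactly the lifts of similarities.*

The proof needs a way to pass from frames to the times between them. Let $O_t(z)$ be the product of the reflections met up to time $t$.

**Lemma 2.** *On any table with $I=[0,\infty)$, a measurable $w:\mathcal Z\to\mathbb R^d$ with $w\circ m=O_1w$ satisfies $w\circ\phi_t=O_tw$ almost everywhere, for each $t$. In particular, every measurable invariant function is invariant under the flow.*

*Proof.* The operators $U_tw=O_t^{-1}(w\circ\phi_t)$ form a strongly continuous unitary group on $L^2(\mathcal Z;\mathbb R^d)$. Rescaling velocities by $s>0$ carries the eigenspace of frequency $\omega$ onto that of frequency $s\omega$. Distinct eigenspaces are orthogonal and $L^2$ is separable, so no nonzero frequency occurs. A vector fixed by $U_1$ is a sum of eigenvectors with frequencies in $2\pi\mathbb Z$, so it is fixed by every $U_t$. Apply this to $e^{-|v|^2}w/(1+|w|)$. For a function $F$, take $w=Fv$. ∎

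*Proof of Theorem 2.1.* Let $a$ be an imitation and write $a^{-1}=(A,B)$. On both latent spaces put $X=(v,0)$ and $E=(0,v)$. As differential operators, they satisfy $XE=(E-1)X$. Multiplying the velocity by $s$ traverses the same path $s$ times as fast, so on every table
$$m_*X=X,\qquad m_*E=E+X.$$
The map $a^{-1}$ preserves null sets and is differentiable almost everywhere. We can therefore push both fields forward from $\mathcal Z'$ to $\mathcal Z$.

*Step 1: the images of $X$ and $E$.* The image of $X$ is invariant, so it equals $(w,0)$ as in Lemma 1. Since $Kw=0$ at collisions, (3) gives $m_*(0,w)=(0,w)+(w,0)$. The image of $E$ also gains $(w,0)$ under $m_*$. It therefore differs from $(0,w)$ by an invariant field, which Lemma 1 writes as $(\xi,0)$. Viewing $w$ and $\xi$ as functions on $\mathcal Z'$, we have
$$XA=w,\qquad XB=0,\qquad EA=\xi,\qquad EB=w.\tag{4}$$

*Step 2: flights go to flights.* In the sense of distributions, (4) gives
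$$Xw=(E-1)XB=0,\qquad X\xi=(E-1)w,\qquad X^2\xi=(E-2)Xw=0.$$
So $\xi$ is an affine function of time on almost every flight in $Q'$. Its norm is $m'$-invariant, hence constant on almost every flight by Lemma 2. An affine function of constant norm is constant. Thus $X\xi=0$ and $Ew=w$.

On almost every ray $s\mapsto(q,sv)$, it follows that $w$ is linear in $s$ and $B-w$ is constant. Continuity of $B$ at $s=0$ gives $B-w=B(q,0)$. As $X(B-w)=0$ and $Q'$ is connected, $B(q,0)$ is a constant vector $c$.

On $\mathcal Z$, the field $(c,0)=X-(w,0)$ is invariant. By Lemma 2, $\langle c,v\rangle$ is constant along almost every trajectory. Since $Q$ is bounded, this constant is zero, and so $c=0$. We have shown that $XA=B$ and $XB=0$. The homeomorphism $a^{-1}$ therefore maps flights onto flights and preserves their time parameter.

*Step 3: $\xi=0$.* Let $\tau$ be the time until the next collision. It is preserved by $a^{-1}$ and satisfies $E\tau=-\tau$ on both tables. The image of $E$ is now $E+(\xi,0)$, so $d\tau(\xi,0)=0$. This says that $\xi$ is orthogonal to the normal at the next collision.

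By Lemma 2 and induction on collisions, $\xi$ is a constant vector along almost every forward trajectory in $Q$, orthogonal to all its collision normals $n_1,n_2,\dots$. Lemma 1 also gives $S\xi=0$ at these collisions. The perturbation $(0,\xi)$ consequently evolves as $(t\xi,\xi)$, and it changes no $n_j$ to first order.

The component of $v$ orthogonal to all the $n_j$ is conserved, so it vanishes because $Q$ is bounded. Choose a finite set $J$ for which $(n_j)_{j\in J}$ is a basis of the span of the normals. The map
$$\Psi_J(q,v)=v\wedge\bigwedge_{j\in J}n_j(q,v)$$
is smooth on the open set where the first $\max J$ collisions are clean, and it vanishes at our state. A smooth map has zero derivative at almost every one of its zeros, and there are countably many sets $J$. Differentiating in the direction $(0,\xi)$ thus gives $\xi\wedge\bigwedge_{j\in J}n_j=0$ at almost every state. So $\xi$ lies in the span of the normals and is orthogonal to it. Hence $\xi=0$.

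*Step 4: conclusion.* Now $EA=0$, so $A(q,v)=A(q,0)$. By Step 2, this function is affine on every segment in $Q'$. It is therefore affine, and $B$ is its derivative applied to $v$. Thus $a(q,v)=(Lq+b,Lv)$.

Such a lift satisfies (2) if $LR=R'L$ at corresponding regular boundary points. The condition is also necessary, as slow trajectories with one collision during $[0,1]$ show. The map $LRL^{-1}$ fixes the tangent hyperplane of $\partial Q'$ and is not the identity. It therefore equals $R'$ exactly when it is orthogonal, that is, when $R$ commutes with $L^\top L$. Regular points with regular image are dense among regular points, so this is commutation with $\Gamma$. In that case the eigenspaces of $L^\top L$ are $\Gamma$-invariant, which gives the last claim. ∎

### 2.2 Identifying encoders when one energy is observed

The proof above compares different speeds and follows the encoder down to states at rest. A closed system never changes its energy, so it offers no such comparison. Our main result shows that smooth encoders are identified anyway.

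**Theorem 2.2.** *Let $Q$ satisfy Assumptions 1 and 2, and let $Q'$ be any table. Let each of $I,I'$ be one positive speed or an open interval of positive speeds. A smooth diffeomorphism $a:\mathcal Z\to\mathcal Z'$ is an imitation if and only if it is the lift of a similarity from $Q$ onto $Q'$. In particular, the smooth equivariances of $m$ are exactly the lifts of the isometries of $Q$.*

The proof, in Appendix A.4, rests on two propositions. Write $\mathbb S$ for the unit sphere. On $Q\times\mathbb S$, put $X=(v,0)$ and $\lambda=\langle v,dq\rangle$.

**Proposition 1.** *Under Assumptions 1 and 2, the smooth invariant functions, vector fields and one-forms on $Q\times\mathbb S$ are the constant multiples of $1$, $X$ and $\lambda$, respectively.*

**Proposition 2.** *For any two tables, a smooth diffeomorphism $Q\times\mathbb S\to Q'\times\mathbb S$ that preserves $\lambda$ is the lift of an isometry.*

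The difficulty in Proposition 1 is that flat walls and cylindrical obstacles admit many vectors with $Kw=0$, so Lemma 1 alone does not force $w$ to be parallel to $v$. We use a second monotone quantity, built from the *derivatives* of $w$. It replaces any appeal to hyperbolicity or ergodicity. The propositions are proved in Appendices A.2 and A.3.

When ergodicity is known, it reduces the data needed.

**Corollary 1 (One video).** *Under Assumptions 1 and 2, suppose that $I$ is one speed and $m$ is ergodic. For almost every initial state, the following holds for every candidate such that $a$ is a smooth diffeomorphism. If the candidate predicts $x_{t+1}$ from $x_t$ correctly for all $t\ge0$, then $a$ is the lift of a similarity.*

*Proof.* Almost every orbit is dense. Both sides of (2) are continuous on the open, full-measure set $\mathcal D\cap a^{-1}(\mathcal D')$, so agreement along a dense orbit implies (2). Apply Theorem 2.2. ∎

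## 3 Bouncing balls

Consider $N$ balls in the box $\prod_{\alpha=1}^{\nu}(-h_\alpha,h_\alpha)$, where $\nu\ge2$. Ball $i$ has centre $c_i$, radius $r_i>0$ and mass $\mu_i>0$. In the coordinates $q_i=\sqrt{\mu_i}\,c_i$, elastic motion is a billiard in a component $Q$ of
$$|c_{i\alpha}|<h_\alpha-r_i,\qquad |c_i-c_j|>r_i+r_j\quad(i\ne j).\tag{5}$$
We call the system *unjammed* if each ball–wall contact and each ball–ball contact occurs at some regular point of $\partial Q$. This holds for small balls that start far apart, since they can be moved into contact one at a time.

**Theorem 3.1.** *An unjammed system of $N\ge2$ balls satisfies Assumptions 1 and 2, for all masses and radii. Suppose that another unjammed system imitates it in the setting of Theorem 2.1 or 2.2. Then $N'=N$ and $\nu'=\nu$. Moreover, there are $s,\kappa>0$, a permutation $\pi$ and a signed permutation matrix $T$ such that the second box is the image of the first under $sT$, and*
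$$r'_{\pi(i)}=s\,r_i,\qquad \mu'_{\pi(i)}=\kappa\,\mu_i,\qquad c'_{\pi(i)}=sTc_i,\qquad \dot c'_{\pi(i)}=sT\dot c_i .$$
*The only exception arises when $N=2$, $r_1=r_2$ and $\mu_1=\mu_2$. Then this map may be preceded by the exchange $(c_{1\alpha},\dot c_{1\alpha})\leftrightarrow(c_{2\alpha},\dot c_{2\alpha})$ on any set of axes $\alpha$.*

The proof is in Appendix A.5. For a known system of balls with distinct masses in a non-square rectangle, at most four encoders remain, and they differ by mirroring the axes.

**Illustrating Theorem 3.1.** The ambiguity shrinks as balls are added.

- **One ball.** The table is a box and $\Gamma$ consists of diagonal sign matrices. By Theorem 2.1, each axis can be rescaled separately, so even the aspect ratio is unidentified.
- **Two small identical balls.** The geometry is identified. However, balls at $(c_{11},c_{12})$ and $(c_{21},c_{22})$ can be encoded as balls at $(c_{21},c_{12})$ and $(c_{11},c_{22})$. This preserves (5) and the kinetic energy, so it is an exact equivariance. The mechanism cannot tell which horizontal coordinate belongs with which vertical one.
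- **Three or more balls.** The coordinates must also be grouped into the correct objects.

**Periodic boundaries.** Take $N\ge2$ small identical balls on $\mathbb R^\nu/\mathbb Z^\nu$, with zero total momentum and modulo common translations. This is a table in a flat torus, and it satisfies both assumptions (Appendix A.5). Simányi (2013) proved that its flow at fixed energy is Bernoulli, so its time-one map is ergodic. Corollary 1 therefore applies for every $N\ge2$. It also applies to two small identical balls in a box, whose flow is Bernoulli by Simányi (1999).

## 4 Mechanisms that do not identify

**Soft balls.** Replace the collisions by a smooth repulsive potential with a complete flow, and let $H$ be the energy. For every smooth function $\theta$, the map
$$a(z)=\phi_{\theta(H(z))}(z)$$
commutes with $m$. It is a diffeomorphism, with inverse given by $-\theta$. Where no force acts, it sends $(q,v)$ to $(q+\theta(H)v,v)$. This ambiguity persists however steep the potential is. For hard collisions the same formula still commutes with $m$, but it is discontinuous. Some regularity of the encoder is thus necessary in our theorems.

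**A round container.** For hard discs in a circular container, the total angular momentum $\ell$ is conserved. Rotating the whole state through an angle $\theta(\ell)$ is a smooth equivariance on each energy level, for every smooth $\theta$. Already for one disc we have $\Gamma=O(2)$, so Assumption 1 cannot be dropped from either theorem of Section 2.

## 5 Related works

| Approach | Source of identification |
|---|---|
| Klindt et al. (2021) | Independent generalized Laplace increments |
| Ahuja et al. (2022), Theorem 2.2 | $d+1$ known affine mechanisms |
| Zhang and Xie (2024) | Control inputs and structured dynamics |
| Wang et al. (2026a,b) | A scalar second-order ODE in continuous time, with an encoder that depends on position alone |
| This paper | One unknown deterministic billiard at one frame rate, in any dimension |

*Table 1: What different identification results rely on.*

The closest results that we know for passive deterministic systems are those of Wang et al. (2026a,b). They recover one coordinate, and the parameters of its equation of motion, from video. They assume that the learned coordinate is a function of the true position, and they obtain velocities by differentiating in time. Here the encoder may mix all positions and velocities, and the dynamics are matched only at integer times. The separation of position from velocity, and the agreement between frames, are conclusions.

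**Billiard rigidity.** Noakes and Stoyanov (2015) recover disjoint strictly convex obstacles from travelling times. Finamore and Leguil (2025) recover planar finite-horizon Sinai tables from an enriched marked length spectrum. Duchin et al. (2021) recover polygons from their bounce sequences, with an affine ambiguity for right-angled tables like the one we meet for a single ball. These results start from different and generally weaker data, and ours do not imply them. We start from a conjugacy of time-one maps and determine the conjugacy itself. We allow corners and flat directions in any dimension, as many balls require, and we impose no curvature condition on the second table.

**Methods.** The monotonicity of $\langle y,u\rangle$ behind Lemma 1 is classical (Sinai, 1970; Liverani and Wojtkowski, 1995). Vectors with $Kw=0$ and the numbers $\beta(w)$ are the neutral vectors and advances of hard-ball theory; see Simányi (2013). First integrals of hard-ball gases have been studied by Kozlov (2016) and Smirnov (2026). What we need beyond first integrals is the part of Proposition 1 about vector fields and one-forms. The use of the shear $m_*E=E+X$ is in the spirit of Ratner (1982). Proposition 2 applies, on the boundary, the standard argument that maps preserving a tautological one-form preserve fibres.

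## 6 Discussion and limitations

One deterministic mechanism identifies the state of bouncing balls, even when the table, the masses and the number of objects are unknown. As in Ahuja et al., we assume that each observation determines the full state, including velocity, and that the decoder is a bijection onto the data manifold.

Our results concern exact solutions and give no error bound for approximate ones. We have not settled the case of merely continuous encoders, or of bi-Lipschitz encoders at a single energy. Gravity and inelastic collisions also fall outside the proofs.

## A Appendix

### A.1 Linearizing a collision

To first order, a trajectory displaced by $y$ reaches the wall earlier by $\beta(y)$, at a point displaced by $\Pi y$. Its displacement afterwards is $\Pi y+\beta(y)Rv=Ry$. The normal changes by $\delta n=S\Pi y$, so for any vector $w$,
$$R\,(\delta R)\,w=2\langle\delta n,w\rangle n-2\langle n,w\rangle\,\delta n .$$
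For $w=v$, the right side is $Ky$, because $\langle v,n\rangle<0$. This gives (3).

Under Assumption 1, $Kw=0$ is equivalent to $S\Pi w=0$. In that case the first summand of $w=\Pi w+\beta(w)v$ contributes nothing, and
$$R\,(\delta R)\,w=\beta(w)\,Ky.\tag{6}$$

### A.2 Proof of Proposition 1

Tangent vectors to $Q\times\mathbb S$ are pairs $(y,u)$ with $u\perp v$. By (3), both $X$ and $\lambda$ are invariant. For a fixed unit vector $e$, write $\partial_e$ for the derivative in $q$ along $e$.

*Step 1: one-forms give vector fields.* We have
$$d\lambda\big((y,u),(y',u')\big)=\langle u,y'\rangle-\langle u',y\rangle .$$
This form has kernel $\mathbb RX$ and is nondegenerate on $\ker\lambda$. Let $\theta$ be a smooth invariant one-form. There is a unique smooth field $Y$ in $\ker\lambda$ with $d\lambda(\cdot,Y)=\theta-\theta(X)\lambda$. By uniqueness it is invariant, so Lemma 1 gives
$$\theta=\theta(X)\lambda+\langle w,dv\rangle,\qquad w\perp v,\quad (w,0)\text{ invariant}.\tag{7}$$
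Taking $\theta=dF$ for a smooth invariant function $F$, we get
$$\partial_eF=\langle e,v\rangle XF,\qquad (\nabla_vF,0)\text{ invariant},\tag{8}$$
where $\nabla_v$ is the gradient on the sphere.

*Step 2: a second monotone quantity.* Let $(w,0)$ be any smooth invariant field. Let $P$ be the orthogonal projection onto $v^\perp$, and define the $d\times d$ matrices
$$C=(\partial_qw)P,\qquad \Theta=(\partial_vw)P.$$
We claim that $\langle C,\Theta\rangle=\operatorname{tr}(C\Theta^\top)$ does not increase under $m$.

Fix $z\in\mathcal D$. For a time $t\in[0,1]$ with no collision, push the field forward by $\phi_t$ near $z$. By Lemma 1 the result has the form $(w_t,0)$, and $w_1=w$. Define $C_t$ and $\Theta_t$ from $w_t$ at $\phi_t(z)$.

During a flight, $w_{t+s}(q,v)=w_t(q-sv,v)$. Hence
$$C_{t+s}=C_t,\qquad \Theta_{t+s}=\Theta_t-sC_t,\tag{9}$$
and $\langle C,\Theta\rangle$ decreases by $s|C_t|^2$.

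Now consider a collision at $p$ with incoming velocity $v$. The flight formula, continued through the wall, defines smooth incoming and outgoing fields $w^-$ and $w^+$ at the collision time. They are defined near $(p,v)$ and $(p,Rv)$, respectively. Write $C,\Theta$ for the incoming matrices and $C^+,\Theta^+$ for the outgoing ones. Put $\beta=\beta(w^-)$ and $G=\Theta-\beta P$.

On each nearby trajectory, $w^+$ is the reflection of $w^-$ at that trajectory's own collision point. Differentiate this relation using (3) and (6). For $y,u\perp v$, we obtain
$$C^+Ry+\Theta^+R(u+Ky)=R\,(Cy+\Theta u+\beta Ky).$$
Therefore
$$R\Theta^+R=\Theta,\qquad RC^+R=C-GK.\tag{10}$$

Next, apply Lemma 1 to the trajectories that hit the same point $p$ at the same time, with velocities $\hat v$ near $v$. Each vector
$$w^-(p,\hat v)-\frac{\langle w^-(p,\hat v),n\rangle}{\langle\hat v,n\rangle}\,\hat v$$
lies in the fixed subspace $\ker S\subset T_p\partial Q$. Its derivative in a direction $u\perp v$ also lies there. That derivative is tangent to the wall and differs from $Gu$ by a multiple of $v$, so it equals $\Pi Gu$. Thus $KG=0$.

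Using (10) and $KP=K$, the jump of $\langle C,\Theta\rangle$ is
$$-\langle GK,\,G+\beta P\rangle=-\operatorname{tr}(GKG^\top)-\beta\operatorname{tr}(KG)=-\operatorname{tr}(GKG^\top)\le0 .$$
This proves the claim. By the principle stated before Lemma 1, all these decrements vanish for almost every $z$. Hence $C_t=0$ along those trajectories, and $C\equiv0$ by continuity. Equations (9) and (10) now show that $|\Theta|^2$ is a smooth invariant function.

*Step 3: there is no dependence on position.* The equation $C=0$ says that $\partial_ew=\langle e,v\rangle Xw$. Differentiate it in $v$ at a velocity orthogonal to $e$. For this velocity and every $q$,
$$\partial_e\Theta=(Xw)e^\top,\qquad \partial_eXw=X\partial_ew=0.$$
It follows that
$$\partial_e^2|\Theta|^2=2|Xw|^2 .$$
The left side vanishes by (8), applied to $F=|\Theta|^2$. Since $d\ge2$, every velocity is orthogonal to some $e$. So $Xw=0$, and $w=w(v)$ because $Q$ is connected.

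For a smooth invariant function $F$, differentiating (8) in the same way gives $\partial_e\nabla_vF=(XF)e$ when $v\perp e$. The left side vanishes because $(\nabla_vF,0)$ is an invariant field. So $F=F(v)$ as well.

*Step 4: isolating one reflection.* Consider outgoing states $(p,v)$ at clean collisions. Almost every such state has only clean collisions in its future, with no accumulation. We claim that an arbitrarily small change of $v$ ensures that none occurs at time exactly $1$.

Suppose otherwise. Then some fixed collision in the sequence occurs at time $1$ for all velocities near $v$. Let $v_1$ and $n_1$ be its incoming velocity and normal. A perturbation $(0,u)$ with $0\ne u\perp v$ arrives there as $(y_1,u_1)$, where
$$y_1\perp v_1,\qquad y_1\perp n_1,\qquad \langle y_1,u_1\rangle>0 .$$
These hold because $\lambda$ is preserved, the collision time is constant, and $\langle y,u\rangle$ increases. The last inequality makes $u\mapsto y_1$ injective, hence onto $v_1^\perp$. So $v_1=-n_1$. This holds for all nearby velocities, and differentiating it gives $u_1=-Sy_1$. Then $\langle y_1,u_1\rangle\le0$, a contradiction.

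Take $(p,v)$ with finitely many collisions during $(0,1]$, all clean and none at time $1$. Let $O$ be the product of their reflections. The states just before and just after the collision at $p$ have velocities $Rv$ and $v$. Their images under $m$ both have velocity $Ov$. Invariance gives $F(Rv)=F(Ov)=F(v)$ and $ORw(Rv)=w(Ov)=Ow(v)$. Hence
$$F(Rv)=F(v),\qquad w(Rv)=Rw(v).$$
By density, continuity and the symmetry $v\leftrightarrow Rv$, these hold for all regular $p$ and all $v\in\mathbb S$.

*Step 5: conclusion.* By Assumption 2, the same identities hold for every element of $O(d)$. So $F$ is constant. The vector $w(v)$ is fixed by the stabilizer of $v$, so it is a multiple of $v$, and the multiple is constant. Finally, in (7), $\theta(X)$ is an invariant function and $w$ is both parallel and orthogonal to $v$. So $\theta$ is a constant multiple of $\lambda$. ∎

### A.3 Proof of Proposition 2

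Let $a=(A,B)$ preserve $\lambda$. The conditions $\lambda(X)=1$ and $d\lambda(X,\cdot)=0$ determine $X$. So $a$ maps flights onto flights and preserves their time parameter. On a torus, the local computations below are made in lifts to $\mathbb R^d$.

*Step 1: a map on the boundary.* Let $\Sigma$ be the set of $(p,v)$ with $p$ regular, $v\in\mathbb S$ and $\langle v,n\rangle>0$. Define $\Sigma'$ likewise. For small $t>0$, write
$$a(p+tv,v)=\big(f(p,v)+t\,b(p,v),\ b(p,v)\big).$$
The map $h=(f,b)$ is independent of $t$ and smooth on $\Sigma$. The point $f(p,v)$ begins the image flight, so it lies in $\partial Q'$. Pulling back $\lambda$ at a fixed $t$ gives
$$\langle b,df\rangle=\langle v,dp\rangle .\tag{11}$$
The set $\Sigma_0=h^{-1}(\Sigma')$ is open. It is dense because almost every flight in $Q'$ begins at a clean collision. The same construction for $a^{-1}$ gives a smooth inverse of $h|_{\Sigma_0}$.

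*Step 2: $f$ depends only on $p$.* Let $\eta$ be the component of $v$ tangent to the wall. In the coordinates $(p,\eta)$, $\Sigma$ is the open unit ball bundle of the regular boundary, and $\lambda|_\Sigma=\langle\eta,dp\rangle$ is its tautological form. The radial field $Z=\eta\cdot\partial_\eta$ is the unique solution of $d\lambda(Z,\cdot)=\lambda$ on $\Sigma$.

By (11), $h|_{\Sigma_0}$ carries $Z$ to the radial field of $\Sigma'$. So $Zf=0$ on $\Sigma_0$, and by density on all of $\Sigma$. Following radii to $\eta=0$ shows that $f=f(p)$.

*Step 3: $b$ is orthogonal in $v$.* Equation (11) now reads $Df(p)^\top b=\eta$. Let $\eta$ approach a unit tangent vector $y$. Since $|b|=1$, we get $|Df(p)y|\ge1$. The same inequality holds for the boundary map of $a^{-1}$, which inverts $f$ on an open dense set. Hence $Df(p)$ is isometric on that set, and by continuity at every regular point.

It follows that
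$$b=Df(p)\eta+\sqrt{1-|\eta|^2}\,n',$$
where $n'$ is a unit normal to the image of $Df(p)$. By continuity, $n'$ does not depend on $\eta$. So $b(p,v)=O_pv$ for an orthogonal matrix $O_p$ that is continuous in $p$. On every flight leaving $p$ transversally, $a$ agrees with the lift of the isometry
$$\Phi_p(q)=f(p)+O_p(q-p).$$

*Step 4: the isometry does not depend on $p$.* Take a state whose flight begins and ends at clean collisions. Choose small connected boundary neighbourhoods $U$ and $V$ of its endpoints. The segments from $p\in U$ to $p_+\in V$ are flights, and they fill a neighbourhood of the state.

Step 2, applied with velocities reversed, shows that the end of the image flight depends only on $p_+$. That end is $\Phi_p(p_+)$. So all the isometries $\Phi_p$ with $p\in U$ agree on $V$. The affine span of $V$ has dimension at least $d-1$, so at most two isometries have this restriction. By continuity, $\Phi_p$ is constant on $U$.

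Thus $a$ is locally the lift of an isometry on a dense open set. There we have $\partial_vA=0$, $\partial_q^2A=0$, $B=(\partial_qA)v$ and $\partial_qA\in O(d)$. These conditions extend by continuity to the connected space $Q\times\mathbb S$. ∎

### A.4 Proof of Theorem 2.2

A similarity preserves straight motion and reflection, so its lift is an imitation. Conversely, let $a$ be a smooth imitation. Comparing dimensions shows that the tables have the same dimension, and that $I$ and $I'$ are both single speeds or both intervals.

*One speed.* Rescale each table and its velocities so that both speeds are $1$. The mechanism $m'$ preserves $\lambda$, whatever the shape of $Q'$. So $a^*\lambda$ is invariant, and Proposition 1 gives $a^*\lambda=\kappa\lambda$ for a constant $\kappa\ne0$. Apply Proposition 2 after dividing the positions in $Q'$ by $\kappa$. This gives
$$a(q,v)=(\Phi(q),Ov),\qquad D\Phi=\kappa O,\quad O\in O(d).$$
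The lift of $\Phi$ conjugates the two flows, and $a$ differs from it by dividing velocities by $\kappa$. Hence $m'\circ a=a\circ\phi_{1/\kappa}$. For negative $\kappa$, this uses reversibility.

By (2), $\phi_t$ is the identity almost everywhere for $t=|1-1/\kappa|$. For $t>0$ this is impossible, since $D\phi_t$ strictly increases $\langle y,u\rangle$ whenever $u\ne0$. So $\kappa=1$, and $a$ is the lift of $\Phi$.

*An interval of speeds.* The speed of $a(z)$ is a smooth invariant function. By continuity it is invariant on each energy level, so by Proposition 1 it equals $\sigma(|v|)$ for a smooth function $\sigma$. Since $a$ is a diffeomorphism, $\sigma'$ never vanishes. Thus $a$ maps each level diffeomorphically onto a level.

The set $\mathcal D\cap a^{-1}(\mathcal D')$ then has full measure in each level. By the first case, $a$ is the lift of a similarity $\Phi_s:Q\to Q'$ on the level $|v|=s$, and $\Phi_s$ is smooth in $s$.

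Each map $\Phi_s^{-1}\Phi_{s'}$ is a similarity of $Q$ onto itself. It preserves the total volume, so it is an isometry, and its lift is an equivariance on every level. Differentiating at $s'=s$ gives a smooth invariant vector field whose position component does not depend on $v$. By Proposition 1 this field is a multiple of $(v,0)$, so it is zero. Hence $\Phi_s$ is independent of $s$. ∎

### A.5 Proof of Theorem 3.1

*The assumptions.* The constraints in (5) exclude half-spaces and convex cylinders, so Assumption 1 holds. Two distinct bounding hypersurfaces meet in dimension at most $d-2$, as Definition 1 requires.

The normal of a ball–ball contact varies continuously, so $\Gamma$ is infinite. If a subspace $V$ is $\Gamma$-invariant, every normal lies in $V$ or in $V^\perp$. The wall normals are the coordinate vectors, so $V$ is a coordinate subspace. A generic normal of the contact $ij$ has nonzero entries in all $2\nu$ coordinates of balls $i$ and $j$. Those coordinate vectors therefore lie all in $V$ or all in $V^\perp$. This holds for every pair, so $\Gamma$ is irreducible. The theorem of Eaton and Perlman gives Assumption 2.

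With periodic boundaries, the obstacles are again convex cylinders and $\Gamma$ is infinite. The normals on a connected open piece of the contact $ij$ span the space $V_{ij}$ of opposite displacements of balls $i$ and $j$. By connectedness, $V_{ij}$ lies in $V$ or in $V^\perp$. These spaces span the zero-momentum space, and $V_{ij}$ is not orthogonal to $V_{jk}$. So $\Gamma$ is again irreducible.

*The imitations.* By Theorem 2.1 or 2.2, $a$ is the lift of a similarity $\Phi$. We write $\Phi$ in the coordinates $c_{i\alpha}$. Each hyperplane and each cylinder in (5) is a connected analytic hypersurface that shares an open piece with $\partial Q$, and the same holds for $Q'$. So $\Phi$ matches hyperplanes with hyperplanes and cylinders with cylinders, bijectively. Counting cylinders gives $N'=N$, and then $N\nu=N'\nu'$ gives $\nu'=\nu$.

The hyperplanes come in parallel pairs symmetric about the origin. Hence each coordinate of $\Phi(c)$ is a multiple $\ell_{i\alpha}c_{i\alpha}$ of a single coordinate of $c$. The cylinder $ij$ is the unit level set of the quadratic form
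$$\sum_\alpha\frac{(c_{i\alpha}-c_{j\alpha})^2}{(r_i+r_j)^2},$$
and it determines this form. So $\Phi$ matches these forms. Two distinct coordinates occur together in a cross term exactly when they belong to the same axis. Consequently,
$$c'_{\pi_\alpha(i),\,\sigma(\alpha)}=\ell_{i\alpha}\,c_{i\alpha}$$
for a permutation $\sigma$ of the axes and permutations $\pi_\alpha$ of the balls.

If the cylinder $ij$ is matched with the cylinder $kl$, comparing coefficients gives, for every $\alpha$,
$$\pi_\alpha\{i,j\}=\{k,l\},\qquad \ell_{i\alpha}=\ell_{j\alpha},\qquad |\ell_{i\alpha}|=\frac{r'_k+r'_l}{r_i+r_j}.\tag{12}$$
Thus $\ell_{i\alpha}=\pm s$ for one $s>0$, with a sign that depends only on $\alpha$. These signs and $\sigma$ define $T$.

Matching the walls gives
$$h'_{\sigma(\alpha)}-r'_{\pi_\alpha(i)}=s\,(h_\alpha-r_i).$$
Subtract this equation for two balls and combine the result with (12). We obtain $r'_{\pi_\alpha(i)}=sr_i$, and then $h'_{\sigma(\alpha)}=sh_\alpha$. Since $\Phi$ is a similarity in the mass-weighted coordinates, we also have $\mu'_{\pi_\alpha(i)}=\kappa\mu_i$ for one $\kappa>0$.

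For $N\ge3$, a permutation is determined by its action on unordered pairs, so (12) shows that all the $\pi_\alpha$ coincide. For $N=2$, the equations for radii and masses show that they can differ only if $r_1=r_2$ and $\mu_1=\mu_2$. In that case they differ by the exchanges in the statement. ∎
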